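# Deterministic representation of Dilworth truncations in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dilworth truncation of a family of subspaces of $\mathbb F^n$ is represented by cutting the family with a generic hyperplane. We give one explicit hyperplane that does this for all families over all fields. Its coefficients are polynomials of degree $n^{O(1)}$ in only $O(\log n)$ indeterminates. Over the rationals, and over finite fields of fixed characteristic (passing to an extension), Dilworth truncations can therefore be represented in deterministic quasi-polynomial time. In particular, we compute in time $n^{O(\log n)}$ a set of $n$ integer points in the plane whose rigidity matrix represents the generic 2-dimensional rigidity matroid. For fixed $k$ and $l$, we also represent the $(k,l)$-count matroid of any hypergraph in deterministic quasi-polynomial time.

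## 1 Introduction

Many algorithms for linear matroids, such as Lovász' matroid matching algorithm [15], take a matrix as input. For matroids defined by counting conditions, the matrix is usually found by substituting random numbers for indeterminates. Makai [17] pointed out that no deterministic substitute was known for some matroids defined by Dilworth truncation, notably the 2-dimensional rigidity matroid. This was one motivation for his combinatorial min-max formula for matching in these matroids. The present paper addresses the representation problem itself.

Let $(W_e)_{e\in E}$ be a finite family of subspaces of $\mathbb F^n$, and let $\rho(T)=\dim\sum_{e\in T}W_e$. The *$l$-fold Dilworth truncation* of $\rho$ is
$$\rho_l(T)=\min\sum_i\max\{\rho(T_i)-l,\,0\},$$
where the minimum is over the partitions $\{T_i\}$ of $T$. We say that vectors $x^1,\dots,x^l$ over an extension of $\mathbb F$ *truncate* the family if
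$$\dim\sum_{e\in T}\bigl(W_e\cap\{x^1,\dots,x^l\}^\perp\bigr)=\rho_l(T)\qquad\text{for every }T\subseteq E.\tag{1}$$
Here and below, scalars are extended without change of notation.

**Theorem 1.1** (Lovász [14]). *A vector of $n$ independent indeterminates truncates every finite family of subspaces of $\mathbb F^n$.*

Replacing the indeterminates by rapidly growing integers gives a deterministic construction with exponentially many bits. The difficulty in doing better is that one vector must serve all sets $T$ at once. Raz and Wigderson [19] compute the generic dimension for a given $T$ in polynomial time, and Fekete and Jordán [6] construct an infinitesimally rigid realization of a given rigid graph. Neither result gives a representation of the matroid.

More is known about *read-once determinants*, in which every variable has a coefficient matrix of rank at most one. Gurjar and Thierauf [10], extending work of Fenner, Gurjar and Thierauf [7], gave quasi-polynomial hitting sets for them. This class covers transversal matroids; see also [13]. Recently Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4] put linear matroid intersection in NC, and Koana and Kumabe [12] constructed approximate multilinear representations of gammoids in polynomial time. The determinants of a Dilworth truncation are not read-once, since the same hyperplane cuts every subspace. We know of no earlier subexponential deterministic representation, even for the rigidity matroid.

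Our hyperplane is defined as follows. Let $n\ge2$ and $s=1+3\lceil16\ln n\rceil$. Divide $\{1,\dots,n^3\}$ into $n$ intervals $\Gamma_1,\dots,\Gamma_n$ of length $n^2$, and put
$$\pi_i(\tau)=\prod_{m\in\Gamma_i}(\tau-q^m),\qquad g_i(\tau)=\prod_{j\ne i}\pi_j(\tau),\qquad g=(g_1,\dots,g_n).$$
With indeterminates $q,\eta_1,\tau_1,\dots,\eta_s,\tau_s$, let
$$h=\eta_1g(\tau_1)+\dots+\eta_sg(\tau_s).\tag{2}$$

**Theorem 1.2.** *For every field $\mathbb F$, the vector $h$ truncates every finite family of subspaces of $\mathbb F^n$.*

So few indeterminates can be replaced by constants at quasi-polynomial cost.

**Theorem 1.3.** *Let $n\ge 2$ and $1\le l\le n$. Each of the following can be computed deterministically in time $n^{O(l\log n)}\beta^{O(1)}$.*

*(i) Given $\beta\ge1$: $l$ integer vectors that truncate every finite family of subspaces of $\mathbb Q^n$ spanned by vectors with $\beta$-bit integer entries.*

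*(ii) Given a finite field $\mathbb F$ of fixed characteristic, with $\beta=\lceil\log_2|\mathbb F|\rceil$: a finite extension of $\mathbb F$, and $l$ vectors over it that truncate every finite family of subspaces of $\mathbb F^n$.*

The algorithm does not look at the subspaces. We apply it to the two examples of [17]. For $k\ge1$, $l\ge0$ and a hypergraph $H=(V,E)$, a set $F\subseteq E$ is independent in the *$(k,l)$-matroid* if every $X\subseteq V$ contains at most $\max\{k|X|-l,0\}$ members of $F$.

**Theorem 1.4.** *One can compute deterministically, in time $n^{O(\log n)}$, $n$ points of $\mathbb Z^2$ whose rigidity matrix represents the generic 2-dimensional rigidity matroid of $K_n$.*

**Theorem 1.5.** *Let $n=k|V|+|E|+1$. A matrix representing the $(k,l)$-matroid of $H$ can be computed deterministically in time $n^{O((l+1)\log n)}$, either over $\mathbb Q$ or over some finite field of any fixed characteristic.*

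Thus every generically rigid graph on $n$ vertices is infinitesimally rigid on the same explicit point set. These bounds are quasi-polynomial for fixed $k$ and $l$; we do not obtain polynomial time.

The proof reduces to the case where each $W_e$ is a projective line. The hyperplane cuts it at a point with some parameter $t_e$, and independence of these points is expressed by read-once determinants in the $t_e$. However, the $t_e$ cannot be varied freely. Their Jacobian is, up to scaling, the very matrix whose rank we want to raise. We therefore track two quantities as the terms of (2) are added: the nullity of this matrix, and the largest order of vanishing of a read-once determinant in the $t_e$. Together they decrease geometrically.

Section 2 collects the tools, and Section 3 treats special cases, including Theorem 1.4. Section 4 contains the remaining proofs.

## 2 Preliminaries

A *line* is a 2-dimensional subspace. A set $S$ of lines is *sparse* if $\rho(T)\ge|T|+1$ for every nonempty $T\subseteq S$.

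The *height* $\operatorname{ht}Z$ of a subspace $Z\subseteq K(\tau)^m$ is the largest degree of its Plücker coordinates, after they are scaled to be polynomials with no common factor. The spaces $Z$ and $Z^\perp$ have the same Plücker coordinates up to signs, so their heights are equal.

We use four classical results.

- **Edmonds [5].** In a family of lines, the sparse sets are the independent sets of a matroid with rank function $\rho_1$.
- **Rado [18].** Finite sets of vectors $A_e$ $(e\in S)$ have a linearly independent transversal if and only if $\bigcup_{e\in T}A_e$ has rank at least $|T|$ for every $T\subseteq S$. By multilinearity, this is also the condition for generic linear combinations, one from each $A_e$, to be independent.
- **Frank [9].** If two matroids have a common base and $w$ is an integer weighting, then there are integer weightings with $w=w_1+w_2$ and a common base that has maximum $w_i$-weight in the $i$th matroid for $i=1,2$.
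- **Forney [8].** Every subspace $Z\subseteq K(\tau)^m$ has a basis of polynomial vectors whose degrees sum to $\operatorname{ht}Z$.

A read-once determinant is a polynomial $f(t)=\det(A_0+\sum_{e\in S}t_eA_e)$ with $\operatorname{rank}A_e\le1$ for all $e\in S$. It is multilinear. For $f\ne0$, the *multiplicity* $\mu(f,\alpha)$ at a point $\alpha$ is the least degree of a monomial of $f(\alpha+z)$. A product of read-once determinants in disjoint sets of variables is again read-once, and multiplicities add.

**Claim 2.1.** $(\rho_l)_1=\rho_{l+1}$.

*Proof.* The left side is a minimum over partitions whose classes are partitioned again. Taking the inner partitions to be trivial gives $\le$. The reverse inequality follows from $\max\{\sum_j c_j-1,0\}\ge\sum_j\max\{c_j-1,0\}$ for nonnegative integers $c_j$. □

In the next claim, the empty matrix counts as nonsingular.

**Claim 2.2.** *Let $N$ be a matrix over a field, with rows and columns indexed by $Q$. There are a set $J\subseteq Q$ and a partition $\{Q_i\}$ of $Q$ such that $N[J,J]$ is nonsingular and*
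$$|J|\ge\sum_i\operatorname{rank}N[Q_i,Q_i].$$

*Proof.* Let $\mathcal M_1$ be the column matroid of $(I\mid N)$, where $e$ denotes a unit column and $e'$ the corresponding column of $N$. Let $\mathcal M_2$ be the partition matroid with classes $\{e,e'\}$. The common bases are the sets $(Q-J)\cup J'$ with $N[J,J]$ nonsingular.

Apply Frank's theorem with $w(e)=0$ and $w(e')=1$, and let $J$ describe the resulting common base. Put $\phi(e)=-\max\{w_2(e),w_2(e')\}$. By moving a constant from $w_2$ to $w_1$, we may assume $\phi\ge0$. The maximum $w_1$-weight of a base of $\mathcal M_1$ is then $|J|+\sum_e\phi(e)$. Moreover, $w_1(e)\ge\phi(e)$ and $w_1(e')\ge\phi(e)+1$.

Let $Q_i=\phi^{-1}(i)$. The greedy algorithm shows that this maximum weight is at least
$$\sum_{i\ge0}r_{\mathcal M_1}(Q_{>i}\cup Q'_{\ge i})=\sum_{i\ge0}\bigl(|Q_{>i}|+\operatorname{rank}N[Q_{\le i},Q_{\ge i}]\bigr)\ge\sum_e\phi(e)+\sum_i\operatorname{rank}N[Q_i,Q_i].\qquad\square$$

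The last tool is the usual Kronecker substitution.

**Claim 2.3.** *Consider the nonzero polynomials in $\sigma$ variables with individual degrees less than $D$. Suppose their coefficients are integers of absolute value less than $2^\gamma$, or lie in a given finite field of fixed characteristic and size at most $2^\gamma$. In time $(D^\sigma\gamma)^{O(1)}$ one can compute a point at which none of them vanishes. It is integral in the first case and lies in a finite extension in the second.*

*Proof.* Replace the $i$th variable by $\xi^{D^{i-1}}$. This gives nonzero univariate polynomials of degree less than $D^\sigma$ with the same coefficients. Over $\mathbb Z$, take $\xi=2^\gamma$; a nonzero integer root would have to divide the lowest nonzero coefficient.

Over $\mathbb F_{p^a}$, choose $d$ coprime to $a$ with $D^\sigma\le d<D^\sigma+a$. Shoup's algorithm [20] finds an irreducible polynomial of degree $d$ over $\mathbb F_p$ in deterministic time polynomial in $p$ and $d$. It stays irreducible over $\mathbb F_{p^a}$, and we let $\xi$ be a root of it. □

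## 3 Special cases

### 3.1 The rigidity matroid

*Proof of Theorem 1.4.* We use the construction of Lovász and Yemini [16]. Let $\chi_1,\dots,\chi_{2n}$ be the unit vectors of $\mathbb Q^{2n}$. Assign to the edge $uv$ the line $W_{uv}$ spanned by $\chi_u-\chi_v$ and $\chi_{n+u}-\chi_{n+v}$. Write the normal vector of a hyperplane as $(y_1,\dots,y_n,-x_1,\dots,-x_n)$. If the hyperplane does not contain $W_{uv}$, then their intersection is spanned by
$$(x_u-x_v)(\chi_u-\chi_v)+(y_u-y_v)(\chi_{n+u}-\chi_{n+v}).$$
This is the row of $uv$ in the rigidity matrix of the points $(x_v,y_v)$.

Take the normal vector from Theorem 1.3(i), with $l=1$ and constant $\beta$. By (1), the hyperplane contains no $W_{uv}$, and the rows have rank function $\rho_1$. By Theorem 1.1, generic points give the same rank function. □

### 3.2 Identity testing

Raz and Wigderson [19] compute the rank of any explicitly given symbolic matrix whose rows have the form $(b_e\cdot x)a_e-(a_e\cdot x)b_e$, with $a_e,b_e\in\mathbb F^n$. We obtain a black-box version.

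**Theorem 3.1.** *Let $\Omega\subseteq\mathbb F$ have $n^7+1$ elements. Every matrix of this form attains its generic rank at one of the $n^{O(\log n)}$ points obtained by evaluating $h$ on $\Omega^{2s+1}$.*

*Proof.* Rows with $a_e,b_e$ dependent are zero. For the other rows, Theorems 1.1 and 1.2 show that the rank at $h$ is the generic rank. The entries of $h$ have individual degrees at most $n^6$, so those of a minor are at most $n^7$. A nonzero minor therefore cannot vanish on the whole grid. □

### 3.3 Higher order MDS codes

A code $C$ of length $n$ is $\mathrm{MDS}(m)$ if the spans of any $m$ sets of columns of its generator matrix intersect in the same dimension as for a generic matrix [3]. The annihilator of the span of a column set $A$ is the space of codewords vanishing on $A$. So the condition concerns the dimensions of sums of spaces $W\cap C$, where $W$ is a coordinate subspace.

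Use the vectors of Theorem 1.3(ii), over a fixed prime field, as parity checks. By (1), Theorem 1.1 and Claim 2.1, the resulting code of redundancy $l$ is $\mathrm{MDS}(m)$ for *all* $m$. Its symbols have $n^{O(l\log n)}$ bits. For comparison, the bit-length bounds of the general constructions in [2] are exponential in $m$.

## 4 Structure of degenerate hyperplanes

Throughout this section, $K$ is a field containing $\mathbb F(q)$. For $c\in K^n$, write
$$c^+=c+\eta g(\tau),$$
where $\eta,\tau$ are new indeterminates. Let $h_j$ be the sum of the first $j$ terms of (2), so that $h_0=0$ and $h_{j+1}=h_j^+$. The $g_i$ are linearly independent, as evaluation at the roots of the $\pi_i$ shows. Hence $h_j\cdot a\ne0$ whenever $j\ge1$ and $0\ne a\in\mathbb F^n$.

For a line with basis $a_e,b_e\in\mathbb F^n$, put
$$t_e(x)=-\frac{x\cdot b_e}{x\cdot a_e},\qquad p_e(x)=b_e+t_e(x)a_e.$$
The vector $p_e(x)$ spans the intersection of the line with $x^\perp$.

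**Theorem 4.1.** *If $S$ is a sparse set of lines in $\mathbb F^n$, then the vectors $p_e(h)$, $e\in S$, are linearly independent.*

*Proof.* We first study a single step $c\mapsto c^+$. The next claim counts the zeros of a folded Wronskian. This method is due to Guruswami and Kopparty [11], and it also inspired the work on matching in [4].

**Claim 4.2.** *Let $A_1,\dots,A_n$ be matrices over $K$ of the same shape, with at most $n$ rows and at most $n$ columns. Put $A(y)=\sum_iy_iA_i$. Then for every $y\in K^n$,*
$$\operatorname{rank}A(y)\le2\operatorname{rank}A(g(\tau)).$$

*Proof.* The matrix $\tilde A=\sum_iA_i/\pi_i(\tau)$ is a nonzero scalar multiple of $A(g(\tau))$. Let $r$ be its rank, $Z$ its kernel and $\kappa=\dim Z$. Put $w=\sum_i\operatorname{rank}A_i$. We use induction on the number of rows plus columns, and may assume $w>0$.

Restrict the matrices to a subspace $U$ of codimension $d\ge1$, defined over $K$. The rank of $A(y)$ drops by at most $d$, and that of $\tilde A$ drops by exactly $d-\kappa+\dim(Z\cap U)$. If $\kappa-\dim(Z\cap U)\le d/2$, the claim follows by induction. Otherwise this difference is at least $(d+1)/2$. So, with $\theta=(n+1)/(2n)$, we may assume that
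$$\kappa-\dim(Z\cap U)\ge\theta\operatorname{codim}U\qquad\text{for every }U\text{ defined over }K.\tag{3}$$
We may assume the same for the transposed matrices. We show that these assumptions are contradictory.

Take a polynomial basis $z_1,\dots,z_\kappa$ of $Z$ whose degrees $d_1\le\dots\le d_\kappa$ sum to $\operatorname{ht}Z$. Let $U_j$ be the $K$-span of the coefficient vectors of $z_1,\dots,z_j$, with $U_0=0$. Put $c_j=\operatorname{codim}U_j$ and $w_j=\sum_i\dim A_iU_j$. By (3), $\theta c_j\le\kappa-j$. In particular $c_\kappa=0$ and $w_\kappa=w$. We assert that
$$(n^2-n+1)(w_j-w_{j-1})\le(c_{j-1}-c_j)\,d_j.\tag{4}$$

Let $u=c_{j-1}-c_j$. The case $u=0$ is trivial. Otherwise let $\bar z(\tau)$ be $z_j(\tau)$ with its coefficients reduced to $U_j/U_{j-1}$. These coefficients span the quotient, so the $u$ coordinates of $\bar z$ are linearly independent over $K$. Choose a basis of the quotient in which they have distinct degrees. Then
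$$\Delta(\tau)=\det\bigl(\bar z(\tau),\bar z(q\tau),\dots,\bar z(q^{u-1}\tau)\bigr)$$
is nonzero: its leading coefficient is a nonzero multiple of a Vandermonde determinant in distinct powers of $q$. Also $\deg\Delta\le ud_j$.

Taking residues in $\tilde Az_j=0$ gives $A_iz_j(q^m)=0$ for $m\in\Gamma_i$. Suppose that $m,\dots,m+u-1\in\Gamma_i$. At $\tau=q^m$, all columns of the determinant then lie in the kernel of the surjection
$$U_j/U_{j-1}\to A_iU_j/A_iU_{j-1}.$$
Hence $\Delta$ vanishes at $q^m$ to order at least $\dim A_iU_j-\dim A_iU_{j-1}$. Each $i$ provides at least $n^2-n+1$ such values of $m$, which proves (4).

Sum (4) over $j$. With $d_0=0$, summation by parts gives
$$(n^2-n+1)w\le\sum_jc_{j-1}(d_j-d_{j-1})\le\frac1\theta\sum_j(\kappa-j+1)(d_j-d_{j-1})=\frac{\operatorname{ht}Z}{\theta}.$$
The row space $\mathcal R=Z^\perp$ of $\tilde A$ has the same height as $Z$. By transposition, the same bound holds for the column space $\mathcal C$. Therefore
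$$\operatorname{ht}\mathcal R+\operatorname{ht}\mathcal C\ge\frac{n^3+1}{n}\,w>n^2w.\tag{5}$$

On the other hand, a minor of $A(y)$ has degree at most $\operatorname{rank}A_i$ in $y_i$. Multiply the matrix of all $r\times r$ minors of $\tilde A$ by $\prod_i\pi_i^{\operatorname{rank}A_i}$. The result is a nonzero polynomial matrix of degree at most $n^2w$. It equals $\varphi P_{\mathcal C}P_{\mathcal R}^{\mathsf T}$, where $\varphi\in K(\tau)$ and $P_{\mathcal C},P_{\mathcal R}$ are the Plücker vectors used to define the heights. The entries of $P_{\mathcal C}P_{\mathcal R}^{\mathsf T}$ have no common factor, so $\varphi$ is a polynomial. Thus $\operatorname{ht}\mathcal R+\operatorname{ht}\mathcal C\le n^2w$, contradicting (5). □

We combine this with the standard first-order test for increasing the rank of a matrix; see for instance [1].

**Claim 4.3.** *Let $B(x)$ be a matrix with at most $n$ columns, whose entries are rational functions over $K$ defined at $c\in K^n$. Let $B'(y)$ be its derivative at $c$ in direction $y\in K^n$, and let $\bar B(y):\ker B(c)\to\operatorname{coker}B(c)$ be the induced map. Then*
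$$\operatorname{rank}B(c^+)\ge\operatorname{rank}B(c)+\tfrac12\operatorname{rank}\bar B(y)\ge\tfrac12\operatorname{rank}B'(y).$$

*Proof.* Choose bases over $K$ in which $B(c)=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$. Then $\bar B(y)$ is the lower right block of $B'(y)$. Hence $\operatorname{rank}B'(y)\le\operatorname{rank}\bar B(y)+2\operatorname{rank}B(c)$, which is the second inequality.

Expand $B(c^+)$ in powers of $\eta$. The Schur complement of its upper left block is $\eta\bar B(g(\tau))+O(\eta^2)$, and so has rank at least $\operatorname{rank}\bar B(g(\tau))$. Now apply Claim 4.2 on the rows and columns of a largest nonsingular submatrix of $\bar B(y)$. □

**Claim 4.4.** *Let $|S|\le n$, and let $t=(t_e(x))_{e\in S}$ be any rational functions over $K$ defined at $c\in K^n$. Suppose their Jacobian at $c$ has rank $|S|-\nu$. Then every nonzero read-once determinant $f$ over $K$ satisfies*
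$$\mu(f,t(c^+))\le\frac{\mu(f,t(c))+\nu}{2}.$$

*Proof.* Write $f=\det A(t)$ with $A(t)=A_0+\sum_et_eu_ev_e^{\mathsf T}$. Let $m=\mu(f,t(c))$, and choose $Q\subseteq S$ of size $m$ such that $\prod_{e\in Q}z_e$ occurs in $f(t(c)+z)$. Let $L$ have columns $u_e$ and $R$ have rows $v_e^{\mathsf T}$, for $e\in Q$.

Treat $t$ as a vector of variables for the moment. For $z$ supported on $Q$ and $D=\operatorname{diag}(z_e)_{e\in Q}$, we have
$$\det\begin{pmatrix}A(t)&L\\R&-D^{-1}\end{pmatrix}=(-1)^m\frac{f(t+z)}{\det D}.\tag{6}$$
Let $M(t)$ be this matrix with its lower right block replaced by zero. By (6), the coefficient of $\prod_{e\in Q}z_e$ in $f(t+z)$ is $(-1)^m\det M(t)$. So $M$ is invertible at $t(c)$, and hence at $t(c^+)$.

Let $-N(t)$ be the lower right block of $M(t)^{-1}$. Multiplying the matrix in (6) by $M(t)^{-1}$ gives
$$f(t+z)=(-1)^m\det M(t)\,\det(D+N(t)).\tag{7}$$
Also $M(t+z)=M(t)\left(\begin{smallmatrix}I&0\\DR&I\end{smallmatrix}\right)$, and $R$ times the upper right block of $M(t)^{-1}$ is the identity. Taking inverses, we get
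$$N(t+z)=N(t)+D.\tag{8}$$

Apply Claim 2.2 to $N(t(c^+))$ to obtain $J$ and $\{Q_i\}$. By (7), the monomial $\prod_{e\in Q-J}z_e$ occurs in $f(t(c^+)+z)$. It remains to show that $|J|\ge(m-\nu)/2$.

Let $B(x)$ be block diagonal with blocks $N(t(x))[Q_i,Q_i]$. The image of the Jacobian at $c$ has codimension $\nu$ in $K^S$, so it meets $K^Q$ in dimension at least $m-\nu$. It therefore contains a vector supported on $Q$ with at least $m-\nu$ nonzero entries. Let $y$ be a preimage of this vector. By (8), $B'(y)$ is diagonal and has rank at least $m-\nu$. Claim 4.3 now gives $|J|\ge\operatorname{rank}B(c^+)\ge(m-\nu)/2$. □

We return to the sparse set $S$ and its functions $t_e$ and $p_e$. Note that $|S|<n$. For $j\ge1$, define:

- $\mathcal N_j$, the matroid on $S$ of the vectors $p_e(h_j)$;
- $\nu_j=|S|-r_{\mathcal N_j}(S)$, its nullity;
- $\mu_j$, the maximum of $\mu(f,t(h_j))$ over *all* nonzero read-once determinants $f$ over $\mathbb F$ in the variables $t_e$, $e\in S$.

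By multilinearity, $\mu_j\le|S|$. The derivative of $t_e$ at $x$ in direction $y$ is
$$t_e'(y)=-\frac{y\cdot p_e(x)}{x\cdot a_e}.\tag{9}$$
So the Jacobian of $t$ at $h_j$ has rank $|S|-\nu_j$, and Claim 4.4 gives
$$\mu_{j+1}\le(\mu_j+\nu_j)/2.\tag{10}$$

By Rado's theorem, the matrix with columns $b_e+t_ea_e$ has a nonzero minor of order $|S|$. This minor is read-once. A monomial of least degree in its expansion at $t(h_j)$ yields a set $Q\subseteq S$ such that
$$|Q|\le\mu_j,\quad\text{and the vectors }a_e\ (e\in Q),\ \ p_e(h_j)\ (e\in S-Q)\text{ are independent.}\tag{11}$$
Consequently $\nu_j\le\mu_j$, and $\mu_{j+1}\le\mu_j$ by (10).

Inequality (10) gives little when $\nu_j$ is close to $\mu_j$. The next two claims show that this cannot go on for long.

**Claim 4.5.** *$\mathcal N_j$ has at least $4\nu_{j+1}-2\nu_j-\mu_j$ pairwise disjoint circuits.*

*Proof.* Write $p_e=p_e(h_j)$, and let $P$ be the span of these vectors. Take $Q$ from (11), extend $S-Q$ to a base $I$ of $\mathcal N_j$, and put $J=S-I\subseteq Q$. Then $|J|=\nu_j$ and $\dim P=|S|-\nu_j$. By (11), $P$ and the vectors $a_e$ $(e\in J)$ together span a space of dimension at least $|S|-\mu_j+\nu_j$. So there is a set $J_0\subseteq J$ with $|J_0|\ge2\nu_j-\mu_j$ whose vectors $a_e$ are independent modulo $P$.

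For $e\in J_0$, let $C_e\subseteq I+e$ be its fundamental circuit. Choose a maximal collection of disjoint pairs $\{e,e'\}\subseteq J_0$ with $C_e\cap C_{e'}\ne\emptyset$, and let $m$ be the number of pairs. The circuits of the $|J_0|-2m$ unpaired elements are pairwise disjoint. It suffices to prove $m\le2(\nu_j-\nu_{j+1})$.

Pick one element of $C_e\cap C_{e'}$ for each pair, and let $Y\subseteq I$ be the set of picked elements. For every paired $e$, the circuit $C_e$ meets $Y$, so $p_e$ is not spanned by the $p_i$ with $i\in I-Y$. Since the field is infinite, there is a vector $y$ with
$$y\cdot p_i=0\quad(i\in I-Y),\qquad y\cdot p_e\ne0\quad(e\text{ paired}).$$

Let $B(x)$ have columns $p_e(x)$, $e\in S$. The columns of $B'(y)$ at $h_j$ are $t_e'(y)a_e$. For a paired $e$, consider the linear dependency supported on $C_e$. By (9), $\bar B(y)$ sends it to a nonzero multiple of $a_e$ plus a combination of the $a_i$ with $i\in Y$, modulo $P$.

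Thus the image of $\bar B(y)$, together with at most $m$ further vectors, spans $2m$ independent vectors. Hence $\operatorname{rank}\bar B(y)\ge m$, and Claim 4.3 gives $\nu_{j+1}\le\nu_j-m/2$. □

**Claim 4.6.** *$\mathcal N_{j+1}$ has at most $\mu_j/2$ pairwise disjoint circuits.*

*Proof.* For each circuit $C$ of $\mathcal N_{j+1}$, we find a nonzero read-once determinant $f_C$ over $\mathbb F$, in the variables of $C$ only, with $\mu(f_C,t(h_j))\ge2$. The claim then follows by taking the product over disjoint circuits.

Ranks do not decrease from $h_j$ to $h_{j+1}$, so $C$ is dependent in $\mathcal N_j$. Suppose first that its nullity there is at least two. Let $f_C$ be a nonzero minor of order $|C|$ of the matrix with columns $b_i+t_ia_i$, $i\in C$. Its multiplicity at $t(h_j)$ is at least that nullity.

Otherwise $C-e$ is independent in $\mathcal N_j$ for some $e\in C$. Consider the matrix with columns
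$$a_e,\quad b_e,\quad b_i+t_ia_i\quad(i\in C-e).$$
Since $S$ is sparse, the lines of $C$ satisfy Rado's condition even when $e$ is taken twice. So this matrix has a nonzero minor $f_C$ of order $|C|+1$. This minor vanishes at $t(h_{j+1})$, because $C$ is dependent in $\mathcal N_{j+1}$. By (9), the Jacobian of $(t_i)_{i\in C-e}$ at $h_j$ has full rank. Claim 4.4 with $\nu=0$ gives
$$\mu(f_C,t(h_j))\ge2\mu(f_C,t(h_{j+1}))\ge2.\qquad\square$$

We can now finish the proof of Theorem 4.1. Applying both claims to $\mathcal N_{j+1}$, we get
$$\mu_j/2\ge4\nu_{j+2}-2\nu_{j+1}-\mu_{j+1}\ge4\nu_{j+2}-3\mu_j.$$
Hence $\nu_{j+2}\le\frac78\mu_j$, and (10) gives $\mu_{j+3}\le\frac{15}{16}\mu_j$. By the choice of $s$,
$$\nu_s\le\mu_s<n\,(15/16)^{16\ln n}<1.$$
So $S$ is independent in $\mathcal N_s$. □

*Proof of Theorem 1.2.* No nonzero vector of $\mathbb F^n$ is orthogonal to $h$. Each class $T_i$ of a partition of $T$ therefore contributes at most $\max\{\rho(T_i)-1,0\}$ to the left side of (1). This proves $\le$.

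For each $e\in T$ with $\dim W_e\ge2$, choose a basis $w_{e,0},w_{e,1},\dots$ of $W_e$. Replace $W_e$ by the lines spanned by $w_{e,0}$ and $w_{e,i}$, for $i\ge1$. Their intersections with $h^\perp$ span $W_e\cap h^\perp$. By Theorem 4.1 and Edmonds' theorem, the left side of (1) is at least the minimum, over partitions of these lines, of the sum of the dimensions of the classes, each reduced by one.

Merging two classes whose spans share a nonzero vector does not increase this sum. So we may assume that all lines coming from one $W_e$ lie in one class. Adding the elements with $\dim W_e\le1$ as singletons gives a partition of $T$ of the same value. This proves $\ge$. □

Independence at $h$ implies independence at a vector of indeterminates, so this argument also proves Theorem 1.1 in every characteristic.

*Proof of Theorem 1.3.* Let $X$ be the matrix whose rows are $l$ copies of $h$ in disjoint sets of indeterminates. Apply Theorem 1.2 $l$ times, each time over the field generated by the earlier indeterminates. By Claim 2.1, the rows of $X$ truncate every family.

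Let the columns of $P_e$ be a basis of $W_e$, with $\beta$-bit integer entries in case (i). By Cramer's rule, $\ker(XP_e)$ has a basis whose nonzero entries are minors of $XP_e$, up to sign. Multiplying by $P_e$ gives a polynomial basis of $W_e\cap\ker X$. Collect all these basis vectors in a matrix $G$ with $n$ rows.

Consider a substitution that keeps all nonzero minors of $G$ and of the matrices $XP_e$ nonzero. It preserves the dimension of each $W_e\cap\ker X$ and the rank of every set of columns of $G$. Hence it preserves (1).

These minors have degree $n^{O(1)}$ in $l(2s+1)$ variables. In case (i), their coefficients have $\beta n^{O(1)}$ bits, because the sum of the absolute values of the coefficients is submultiplicative. These bounds do not depend on the family, so Claim 2.3 supplies one substitution for all families. □

*Proof of Theorem 1.5.* Work over $\mathbb Q$ or the chosen prime field. We may assume $l<k|V|$, since otherwise all elements are loops. Give each vertex $k$ of the $n$ coordinates, and let $W_e$ be the coordinate subspace belonging to the vertices of $e$. Then $\rho(T)=k|\bigcup T|$. Using Theorem 1.3 when $l\ge1$, compute bases $(w_{e,i})_i$ of subspaces with rank function $\rho_l$. Over $\mathbb Q$, clear denominators.

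Form the columns $\sum_ix_{e,i}w_{e,i}$, which involve at most $n^2$ indeterminates. By Rado's theorem, the columns of $F\subseteq E$ are independent exactly when $|T|\le\rho_l(T)$ for all $T\subseteq F$. By the definition of $\rho_l$, this is equivalent to
$$|T|\le\max\{k|\textstyle\bigcup T|-l,\,0\}\qquad\text{for all }T\subseteq F.$$
So these columns represent the $(k,l)$-matroid.

Their minors are read-once determinants. Replace $x$ by the vector (2) for dimension $n^2$. Claim 4.4, with $t$ the identity and $\nu=0$, shows that every step at least halves the multiplicity of each nonzero minor. This multiplicity starts at no more than $n^2$, so all these minors are nonzero at the end. Claim 2.3 removes the $O(\log n)$ new indeterminates within the stated time. □

## 5 Open Questions

The main remaining question is whether the 2-dimensional rigidity matroid can be represented in deterministic polynomial time. For $(k,l)$-matroids, the same question includes the representation problem for transversal matroids, which is the case $k=1$, $l=0$.

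Our construction uses new indeterminates for each of the $l$ truncations. Can a generic subspace of arbitrary codimension be replaced by an explicit one of polynomial degree with only $(\log n)^{O(1)}$ parameters? This would make Theorems 1.3 and 1.5 quasi-polynomial in $n$ for all $l$, and would extend Section 3.3 to codes of every rate.
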